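\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{consequence}{Consequence}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\ve}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\uR}{\underline{R}}
\begin{document}

\title{Total positivity testing and matrix multiplication have the same
arithmetic exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Total positivity testing and matrix multiplication}
\institute{}
\maketitle

\begin{abstract}
We give a deterministic fraction-free recursive algorithm which computes a
distinguished nonzero minor of every leading submatrix of an $n\times n$
matrix over a commutative domain. It takes $O(n^\beta)$ operations in the
domain, where $\beta>2$ is an admissible exponent of matrix multiplication.
Over an ordered domain its output decides total positivity and total
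nonnegativity, for matrices of any rank. Conversely, every real algebraic
computation tree for either problem, even a randomized one with bounded
error, has depth $\Omega(n^\omega)$, where $\omega$ is the exponent of matrix
multiplication. So in this model both problems have exponent exactly $\omega$.
\end{abstract}

\section{Introduction}

A real matrix is called {\em totally nonnegative} if all its minors are
nonnegative, and {\em totally positive} if all its minors are positive.
The theory of these matrices is closely tied to the Bruhat decomposition
\cite{FZ99}, and their efficient recognition is one of its classical questions
\cite{FZ00}.

A matrix of order $n$ has exponentially many minors, but polynomial tests are
known. They are based on Whitney's reduction and Neville elimination
\cite{Wh,Cr,GP}, on Cauchon's algorithm \cite{GLL,AG}, or on Dodgson
condensation \cite{CJ}. The best bound that we know in the literature is
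$O(n^3)$ arithmetic operations. We know of no lower bound which excludes a
quadratic test.

In \cite{Mal} Malaschonok used Sylvester's identity to compute the leading
principal minors and the triangular factors of a matrix over a commutative
domain by a block recursion, at the cost of matrix multiplication. That
recursion follows one chain of $n$ minors. The standard tests of total
positivity use $n^2$ minors, which do not lie in one chain. For total
nonnegativity even the choice of the minors depends on the matrix.

Let $\omega$ be the exponent of matrix multiplication in characteristic zero.
It is less than $2.372$ \cite{ADV}, and the recent preprint \cite{OAI} gives
$\omega\le 9/4$. In this paper we show that the arithmetic exponent of both
recognition problems is equal to $\omega$.

To each leading submatrix we attach one nonzero minor, its {\em last minor}.
Over an ordered domain, a matrix is totally nonnegative if and only if all its
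last minors are positive. We compute all last minors of an $m\times n$ matrix,
$m\le n$, over any commutative domain with $O(nm^{\beta-1})$ ring operations,
exact divisions and zero tests. Here $\beta>2$ is an exponent with which
matrices over the domain can be multiplied. In the ordered case the result is
either a negative minor or the parameters of a factorization into nonnegative
elementary factors.

Our main result is the converse bound. Suppose that a randomized algebraic
computation tree over the reals distinguishes, with error at most $1/3$, the
totally positive matrices of order $n\ge2$ from the matrices with a negative
minor. Then it needs at least $(n/12)^\omega/8$ multiplications, divisions and
sign tests in the worst case. Thus the one-bit answer is as expensive, in the
exponent, as a whole matrix product, and randomization does not help.

Several ingredients have predecessors. Our criterion is proved by Whitney's
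reduction. It is a relative of the tests in \cite{FZ99,MR,LL}, which attach
minors to a given cell. Our exchange procedure is a form of the fraction-free
recursions of \cite{Mal,Sto}. Sch\"onhage \cite{Sch} and Tiskin \cite{Tis}
arranged pairwise elimination in blocks; see \cite{ET} for the Bruhat
decomposition. Over a field their scheme suggests another route to a subcubic
test, although we have not found such a test stated.

Lower bounds in terms of matrix multiplication were obtained for kernel
computation and for certain equality tests by B\"urgisser, Karpinski and
Lickteig \cite{BKL,Lic}. Infinitesimal inputs with changes of sign were used
against randomized trees in \cite{GKMS}, and Grigoriev \cite{Gri} combined
them with the derivative inequality. Borel-fixed degenerations were applied to
border rank in \cite{LM}. The new steps in our lower bound are a hard family of
totally positive matrices and the extraction of the matrix multiplication
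tensor from the sign tests on this family.

\section{Last minors of a matrix over a domain}

Let $R$ be a commutative domain with field of fractions $F$, and let
$A=(a_{i,j})\in R^{m\times n}$ have columns $c_1,\dots,c_n$. Linear dependence
is understood over $F$. We write $A^{i,j}$ for the submatrix in the first $i$
rows and the first $j$ columns, $0\le i\le m$, $0\le j\le n$.

\begin{definition}[Last minors and regular positions]
Let $J_{i,j}$ be the set of indices of those columns of $A^{i,j}$ which are not
in the span of the columns to their right. Let $I_{i,j}$ be the set of indices
of those rows of $A^{i,j}$ which are not in the span of the rows below them.
The minor $\mu_{i,j}$ in the rows $I_{i,j}$ and the columns $J_{i,j}$ is called
the {\em last minor} of $A^{i,j}$. The empty minor is equal to $1$.

A position $(i,j)$ with $i,j\ge1$ is called {\em regular} if
$$
I_{i,j}=I_{i-1,j-1}\cup\{i\},\qquad J_{i,j}=J_{i-1,j-1}\cup\{j\}.
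$$
\end{definition}

A basis of rows and a basis of columns meet in a nonsingular submatrix, so
$\mu_{i,j}\ne0$. A nonzero leading principal minor of order $k$ is equal to
$\mu_{k,k}$.

A minor is called {\em initial} if its rows are consecutive, its columns are
consecutive, and it meets the first row or the first column. We need the
following result (see \cite{GP,FZ00}).

\begin{theorem}[Gasca and Pe\~na]\label{th:GP}
A real matrix is totally positive if and only if all its initial minors are
positive.
\end{theorem}

By Tarski's principle, applied to the real closure of $F$, this holds over
every ordered domain.

Let the nonzero entries $x_b$ of the first row of $A$ stand in the columns
$b_1<\dots<b_s$. For all $p\ge2$ simultaneously, replace $c_{b_p}$ by
$$
c_{b_p}-(x_{b_p}/x_{b_{p-1}})\,c_{b_{p-1}},
$$
and then delete the first row. We call the resulting matrix $A'$ the
{\em reduction} of $A$. Its rows keep the numbers $2,\dots,m$, and we mark its
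index sets and last minors by a prime. Let $T(A)=(t_{i,j})$ consist of the
first row of $A$ placed above $T(A')$. Up to reversal of the orders of rows and
columns, $T(A)$ is the output of Cauchon's algorithm \cite{GLL,AG}.

\begin{theorem}[Last minors of the reduction]\label{th:red}
Let the first row of $A$ be $(x_1,\dots,x_s,0,\dots,0)$, where $s\ge1$ and
$x_1\cdots x_s\ne0$. Put $\kappa_1=x_1$ and $\kappa_b=x_b/x_{b-1}$ for
$2\le b\le s$. Fix $i,j\ge1$, omit these subscripts, and put $r=\min(s,j)$.
Then
$$
J=\{b-1: b\in J',\ 2\le b\le r\}\cup\{r\}\cup\{b\in J': b>r\},
\eqno(1)
$$
$$
I=\begin{cases} I', & 1\in J',\\ I'\cup\{1\}, & 1\notin J',\end{cases}
\qquad\qquad
\mu=\mu'\prod_{b\le r,\ b\notin J'}\kappa_b .
\eqno(2)
$$
\end{theorem}

\begin{proof}
Reduction commutes with passing to a leading submatrix, so we may assume $i=m$,
$j=n$, $r=s$. Let $d_b$ be the columns of $A'$, each supplied with a zero first
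coordinate, and let $e_1$ be the first unit vector. Then
$$
c_1=x_1e_1+d_1,\qquad c_b=d_b+\kappa_bc_{b-1}\ \ (2\le b\le s),\qquad
c_b=d_b\ \ (b>s).
$$
Let $u_b$ be the exterior product of the vectors $c_p$ with $p\in J$, $p\ge b$,
in increasing order of $p$. Define $v_b$ in the same way from the $d_p$ and
$J'$. Thus $b\in J$ if and only if $c_b\wedge u_{b+1}\ne0$, and similarly for
$J'$.

The sets $J$ and $J'$ agree above $s$, and $s\in J$ because $x_s\ne0$. We claim
that for $1\le b\le s$
$$
u_b=\lambda_b\,c_b\wedge v_{b+1},\qquad
\lambda_b=\prod_{b<p\le s,\ p\notin J'}\kappa_p .
\eqno(3)
$$
This is true for $b=s$. Let it be true for some $b\ge2$. Then
$$
c_{b-1}\wedge u_b=\lambda_b\,c_{b-1}\wedge d_b\wedge v_{b+1}.
$$
The vector $c_{b-1}$ has a nonzero first coordinate, and no $d_p$ has one.
Hence $b-1\in J$ if and only if $b\in J'$. In that case
$u_{b-1}=\lambda_bc_{b-1}\wedge v_b$. Otherwise $d_b\wedge v_{b+1}=0$ and
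$v_b=v_{b+1}$, so that $u_{b-1}=u_b=\lambda_b\kappa_bc_{b-1}\wedge v_b$. This
proves (3) and (1).

The rows $2,\dots,m$ of $A$ and of $A'$ differ by an invertible transformation
of columns. Therefore $I\setminus\{1\}=I'$, and the equality $|I|=|J|$ gives the
formula for $I$. Finally, $\mu$ is the coordinate with index $I$ of
$$
u_1=\lambda_1(x_1e_1\wedge v_2+d_1\wedge v_2).
$$
If $1\in J'$, it comes from the second term and equals $\lambda_1\mu'$.
Otherwise it comes from the first term and equals $\lambda_1x_1\mu'$. \qed
\end{proof}

\begin{theorem}[Criterion of total nonnegativity]\label{th:crit}
A matrix over an ordered domain is totally nonnegative if and only if all its
last minors are positive.
\end{theorem}

\begin{proof}
The condition is necessary because last minors are nonzero. We prove
sufficiency over $F$ by induction on $m+n$. By the induction hypothesis all
proper leading submatrices are totally nonnegative. Deleting a zero column or a
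zero first row preserves the condition, so we assume that there are none. Each
nonzero entry $x_b$ of the first row equals $\mu_{1,b}$ and is positive.

Suppose that $x_b=0$ and $x_{b+1}>0$. Let $a_{i,b}$ be the first nonzero entry
of column $b$. It lies in $A^{i,b}$, so it is positive. We have
$b,b+1\in J_{i,b+1}$ and $i\in I_{i,b+1}$. Expanding $\mu_{i,b+1}$ along column
$b$, we obtain $-a_{i,b}$ times a minor of $A^{i-1,b+1}$. So $\mu_{i,b+1}\le0$,
a contradiction.

Thus the first row has the form required in Theorem~\ref{th:red}, with all
$\kappa_b>0$. By (2) the last minors of $A'$ are positive, and so $A'$ is
totally nonnegative. It remains so when the row $(x_1,0,\dots,0)$ is placed
above it. Now add $\kappa_b$ times column $b-1$ to column $b$, successively for
$b=2,\dots,s$. Each such operation preserves total nonnegativity, and the
result is $A$. \qed
\end{proof}

\begin{consequence}[Criterion of total positivity]\label{co:tp}
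A matrix over an ordered domain is totally positive if and only if all its last
minors are positive and all its positions are regular.
\end{consequence}

Indeed, all positions are regular exactly when every last minor is the initial
minor with the same lower right corner. So Theorem~\ref{th:GP} applies.

The proof of Theorem~\ref{th:crit} builds a totally nonnegative matrix from
nonnegative elementary operations, whose coefficients are entries of $T(A)$ and
their ratios. The last minors give these parameters at once.

\begin{consequence}[Factorization parameters]\label{co:fact}
If $A$ is totally nonnegative, then
$$
t_{i,j}=\begin{cases}\mu_{i,j}/\mu_{i-1,j-1}, & \hbox{if $(i,j)$ is regular},\\
0, & \hbox{otherwise}.\end{cases}
\eqno(4)
$$
\end{consequence}

\begin{proof}
For $i=1$ or $j=1$ both sides equal $a_{i,j}$. Both sides vanish on a zero
column or a zero first row, and are unchanged elsewhere when it is deleted. So,
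as in the last proof, we may assume that Theorem~\ref{th:red} applies and that
$A'$ is totally nonnegative. By induction it suffices to show that for
$i,j\ge2$ the right side of (4) is the same for $A$ and $A'$.

Formulas (1) and (2) define a map $\varphi_j:(I',J')\mapsto(I,J)$. It is
injective, since $I$ determines $I'$ and whether $1\in J'$, while $J$
determines $J'\setminus\{1\}$. For $I'\subseteq\{2,\dots,i-1\}$ and
$J'\subseteq\{1,\dots,j-1\}$, the pair $\varphi_j(I'\cup\{i\},J'\cup\{j\})$ is
obtained from $\varphi_{j-1}(I',J')$ by adjoining $i$ and $j$. The two
corresponding products in (2) are equal. Hence $(i,j)$ is regular for $A$ if
and only if it is regular for $A'$, and then the two ratios coincide. \qed
\end{proof}

\section{Algorithm for the last minors}

In this section $R$ is an arbitrary commutative domain. Let $e_a$ be the $a$-th
unit vector of $R^m$ multiplied by $(-1)^{a-1}$. We regard
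$$
e_m,\dots,e_1,\ c_1,\dots,c_n
$$
as $m+n$ distinct objects, and call this order {\em standard}. A {\em basis} $B$
is an ordered $m$-tuple of them with nonzero determinant $[B]$. Let $B$ consist
of the $c_b$, $b\in J$, and the $e_a$, $a\notin I$, in standard order. Expansion
along its unit vectors shows that $[B]$ is the minor of $A$ in the rows $I$ and
the columns $J$.

The {\em greedy basis} of a list is obtained by scanning the list and keeping
each vector which is not in the span of the preceding ones. Let $B_{i,j}$ be
the greedy basis of the list
$$
e_{i+1},\dots,e_m,\quad c_j,\dots,c_1,\quad e_1,\dots,e_i .
\eqno(5)
$$

With a square $\Pi=[i_1,i_2]\times[j_1,j_2]$ of positions we associate the sets
$$
N(\Pi)=\{e_a: i_1<a\le i_2\}\cup\{c_b: j_1<b\le j_2\},
$$
$$
K(\Pi)=B_{i_1,j_2}\setminus N(\Pi),\qquad V(\Pi)=B_{i_2,j_1}\cup N(\Pi).
\eqno(6)
$$
Let $B$ be a basis with $K\subseteq B\subseteq V$. Its {\em matrix of minors}
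$\cA(B)$ has one row for each place $p$ of $B$ not occupied by a vector of $K$,
and one column for each $y\in V\setminus K$. The entry $\cA(B)_{p,y}$ is the
determinant obtained from $[B]$ by putting $y$ in the place $p$. It is zero or,
up to sign, a minor of $A$.

\medskip\noindent
{\bf Procedure EX} (exchange of a basis).

\noindent
{\it Input:} a basis $B$, $\de=[B]$, a set of {\em frozen} places, and vectors
$y_1,\dots,y_l$ of $V\setminus K$ together with their columns of $\cA(B)$.

\noindent
{\it Output:} a new basis, its determinant, the new set of frozen places, and
the square matrix $W$ formed by the columns of the new matrix of minors at the
vectors of $B\setminus K$. We store only the columns of $W$ at the places
frozen during the call. Every other column is a unit column multiplied by the
new determinant.

\medskip\noindent
1. Let $l=1$, and let $(\tau_q)$ be the column of $y_1$. If it vanishes at all
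places which are not frozen, nothing changes. Otherwise choose such a place $p$
with $\tau_p\ne0$, put $y_1$ in it, and freeze it. The new determinant is
$\tau_p$, and
$$
W_{p,p}=\de,\qquad W_{q,p}=-\tau_q\quad(q\ne p).
\eqno(7)
$$

\noindent
2. Let $l>1$. Divide the list into two halves.

\noindent
2.1. Recursive step on the first half. It gives $B'$, $\de'$, $W'$.

\noindent
2.2. Multiply the columns of the second half on the left by $W'$ and divide
them by $\de$.

\noindent
2.3. Recursive step on the second half, starting from $B'$. It gives $B''$,
$\de''$, $W''$.

\noindent
2.4. {\it Result:} $B''$, $\de''$ and $W=W''W'/\de'$.

\medskip
To {\em pass to the position} $(i,j)\in\Pi$ means the following. We apply EX,
with no frozen places, to those vectors of the list (5) which lie in
$V\setminus K$. Then we compute the new matrix of minors as $W\cA(B)/\de$.

\medskip\noindent
{\bf Procedure LM} (last minors in a square).

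\noindent
{\it Input:} a square $\Pi$ whose side $s$ is a power of two, the set
$V(\Pi)\setminus K(\Pi)$, and a basis $B$ with
$K(\Pi)\subseteq B\subseteq V(\Pi)$, given with $[B]$ and $\cA(B)$.

\noindent
{\it Output:} for all $i_1<i\le i_2$ and $j_1<j\le j_2$, the minor $\mu_{i,j}$
and the answer whether $(i,j)$ is regular.

\medskip\noindent
1. If $s=1$, pass to $(i_1,j_1)$ and to $(i_2,j_2)$. The minor $\mu_{i_2,j_2}$
is the determinant of the second basis, multiplied by the sign of the
permutation which brings it to standard order. The position is regular if and
only if the second basis, as a set, arises from the first by replacing
$e_{i_2}$ with $c_{j_2}$.

\noindent
2. If $s>1$, divide $\Pi$ into four squares of side $s/2$. For each of them,
say $\Pi'=[i_1',i_2']\times[j_1',j_2']$, do the following.

\noindent
2.1. Pass to $(i_1',j_2')$ and to $(i_2',j_1')$. By (6) this determines
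$K(\Pi')$ and $V(\Pi')$.

\noindent
2.2. In the matrix of minors of the second basis, delete the rows occupied by
$K(\Pi')$ and the columns outside $V(\Pi')\setminus K(\Pi')$.

\noindent
2.3. Recursive step on $\Pi'$.

\medskip\noindent
{\bf The whole matrix.} We may assume $m\le n$, since the definition of the
last minors is symmetric in rows and columns. Append zero rows and columns so
that $m$ is a power of two and $n$ is a multiple of $m$. Apply LM to the
squares $[0,m]\times[j,j+m]$ for $j=0,m,2m,\dots$ in turn.

For these squares $K$ is empty. We start from $B=(e_m,\dots,e_1)$, for which
$[B]=1$ and the entries of $\cA(B)$ are $0$, $1$ and entries of $A$ with known
signs. The set $V$ requires $B_{m,j}$. For $j=0$ it consists of the $e_a$. For
$j>0$ we obtain it by passing to $(m,j)$ in the preceding square.

\section{Proof of the correctness of the algorithm}

First we check that the greedy bases represent the last minors.

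\begin{theorem}[Greedy bases]\label{th:greedy}
The basis $B_{i,j}$ consists of the $c_b$ with $b\in J_{i,j}$ and the $e_a$
with $a\notin I_{i,j}$.
\end{theorem}

\begin{proof}
The vectors $e_{i+1},\dots,e_m$ are kept. Modulo their span the $c_b$ become
the columns of $A^{i,j}$, so the kept columns are those of $J_{i,j}$. A vector
$e_a$ with $a\le i$ is kept if and only if some linear form on $F^i$ vanishes
on the columns of $A^{i,j}$ and on $e_1,\dots,e_{a-1}$, but not on $e_a$. This
means that row $a$ of $A^{i,j}$ is in the span of the rows below it. \qed
\end{proof}

The recursion rests on the following fact: inside a small square only few
vectors can enter or leave the basis, whatever the ranks of the submatrices
are.

\begin{theorem}[Locality]\label{th:local}
Let $\Pi$ be a square of side $s$. For every $(i,j)\in\Pi$,
$$
K(\Pi)\subseteq B_{i,j}\subseteq V(\Pi),\qquad
|V(\Pi)\setminus K(\Pi)|\le4s .
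\eqno(8)
$$
If $\Pi'\subseteq\Pi$, then $K(\Pi)\subseteq K(\Pi')$ and
$V(\Pi')\subseteq V(\Pi)$.
\end{theorem}

\begin{proof}
Let $y\notin N(\Pi)$. If $y=e_a$ with $a>i_2$, it belongs to all bases
$B_{i,j}$ of the square. If $y=c_b$ with $b>j_2$, it belongs to none of them.

In the remaining cases $y$ occurs in all the lists (5). The set of its
predecessors can only grow when $i$ decreases or $j$ increases. So this set is
largest at $(i_1,j_2)$ and smallest at $(i_2,j_1)$. Therefore
$y\in B_{i_1,j_2}$ implies $y\in B_{i,j}$, and $y\in B_{i,j}$ implies
$y\in B_{i_2,j_1}$. This proves the inclusions in (8).

Since $|N(\Pi)|=2s$, we have $|K(\Pi)|\ge m-2s$ and $|V(\Pi)|\le m+2s$. The last
assertion follows from (6), (8) and $N(\Pi')\subseteq N(\Pi)$. \qed
\end{proof}

By Cramer's rule, the column of $y$ in $\cA(B)/[B]$ gives the coordinates of
$y$ in the basis $B$ modulo the span of $K$. Let $B'$ be another basis between
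$K$ and $V$ which has the vectors of $K$ in the same places, and let $B_q$ be
the vector of $B$ in the place $q$. Linearity of the determinant gives the
identity of Sylvester type
$$
[B]\;\cA(B')_{p,y}=\sum_q \cA(B')_{p,B_q}\,\cA(B)_{q,y}.
\eqno(9)
$$

\begin{consequence}
Passing to $(i,j)$ gives an ordering of $B_{i,j}$, its determinant and its
matrix of minors. All divisions are exact.
\end{consequence}

\begin{proof}
Formula (7) follows from the definition of $\cA(B')$ by interchanging two
vectors in a determinant. Steps 2.2 and 2.4 of EX and the final product
$W\cA(B)/\de$ are instances of (9). So all quotients are the required minors
and lie in $R$.

At every moment the frozen places hold the vectors accepted so far. Hence EX
accepts $y$ exactly when $y$ is not in the span of $K$ and these vectors. By
induction along the list, the accepted vectors are those of
$B_{i,j}\setminus K$. Indeed, such a vector is independent of the other vectors
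of $B_{i,j}\supseteq K$. Any other vector of the list is in the span of earlier
vectors of $B_{i,j}$, and by (8) each of these lies in $K$ or has been
accepted. \qed
\end{proof}

By Theorem~\ref{th:local}, step 2.2 of LM produces a valid input for $\Pi'$. By
Theorem~\ref{th:greedy}, step 1 of LM gives the required output. Thus the
algorithm is correct.

\section{Complexity}

Let $2<\beta\le3$, and suppose that two matrices of order $l$ over $R$ can be
multiplied with $O(l^\beta)$ operations. We count ring operations, exact
divisions and tests.

\begin{theorem}\label{th:cost}
For $A\in R^{m\times n}$, $m\le n$, all last minors and all regular positions
are found with $O(nm^{\beta-1})$ operations. Each entry of the matrices
$\cA(B)$ and $W$ is zero or, up to sign, a minor of $A$.
\end{theorem}

\begin{proof}
In a square of side $s$ the matrices of minors have at most $4s$ rows and $4s$
columns. On a list of length $l\le4s$, the procedure EX performs a bounded
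number of products of an $O(s)\times l$ matrix by an $l\times l$ matrix, and
$O(sl)$ other operations. Its cost satisfies
$$
E(l)=2E(l/2)+O(sl^{\beta-1}),
$$
so $E(l)=O(sl^{\beta-1})$. Passing to a position therefore costs $O(s^\beta)$.
For LM we obtain
$$
C(s)=4C(s/2)+O(s^\beta),
$$
and $C(s)=O(s^\beta)$ because $\beta>2$. There are $O(n/m)$ initial squares of
side $O(m)$. The assertion about the entries was proved in the preceding
section. \qed
\end{proof}

The work with indices stays within the same bound. The set $K$ is never copied.
An exchange changes the sign of the sorting permutation according to the number
of basis vectors that lie, in standard order, between the two exchanged
vectors. A balanced tree gives this number in logarithmic time.

An ordered domain has characteristic zero, and we may take any $\beta>\omega$.
Indeed, a bilinear algorithm over $\mathbb Q$ needs only exact divisions by
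integers after its denominators are cleared.

\begin{consequence}\label{co:upper}
Let $R$ be an ordered domain, $m\le n$ and $\beta>\omega$. With
$O(nm^{\beta-1})$ operations one can decide whether $A$ is totally positive and
whether it is totally nonnegative. Within the same bound one obtains a negative
minor, or else the parameters {\rm(4)} as quotients of minors.
\end{consequence}

For an integer matrix of order $n$ with $b$-bit entries, all minors have
$O(n(b+\log n))$ bits. So the test takes $O(n^{\beta+1}b)$ bit operations, up to
logarithmic factors.

\section{The exact exponent of recognition}

\begin{definition}
An {\em algebraic computation tree} is a finite tree whose leaves accept or
reject. Each inner node either performs an arithmetic operation on input
entries, real constants and earlier results, or branches on the sign of such a
value. No input causes a division by zero. The {\em cost} of the tree is the
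largest number of multiplications, divisions and tests on a path. Additions and
multiplications by constants are free.

A {\em randomized tree} is a Borel probability distribution on trees, a tree
being given by its shape and its list of constants. Its cost is the largest
cost of these trees.
\end{definition}

The rank of a bilinear map is the least number of products of a linear form in
its first argument and a linear form in its second argument which span all its
coordinates. The map has {\em border rank} at most $r$ if it is a limit of maps
of rank at most $r$. Let $\uR(q)$ be the border rank over $\mathbb C$ of the
multiplication of matrices of order $q$.

\begin{theorem}[Main theorem]\label{th:main}
Let $n\ge2$. Suppose that a randomized tree accepts every totally positive real
matrix of order $n$ with probability at least $2/3$, and rejects every real
matrix of order $n$ which has a negative minor with probability at least $2/3$.
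Then its cost is at least
$$
\tfrac18\,\uR(\lceil n/12\rceil)\ \ge\ \tfrac18\,(n/12)^\omega .
$$
Consequently, for deterministic and for randomized trees, the recognition of
total positivity and the recognition of total nonnegativity both have exponent
exactly $\omega$.
\end{theorem}

The last sentence follows from the first part and Consequence~\ref{co:upper}.
In the proof of the first part we use three known facts.

\smallskip\noindent
($\alpha$) The complex bilinear maps of a given format with border rank at most
$r$ form a Zariski closed set. Moreover, $\uR(q)\ge q^\omega$, and $\omega$ is
the same for all fields of characteristic zero \cite[Chapters 15 and 20]{BCS}.

\noindent
($\beta$) If a straight-line program computes a rational function with $L$
nonscalar multiplications and divisions, then all its first partial derivatives
can be computed with $3L$ such operations and with no new divisors \cite{BS}.

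\noindent
($\gamma$) A connected solvable algebraic group which acts on a nonempty
complex projective variety has a fixed point \cite[Theorem 10.4]{Bor}.

\smallskip
We begin with the hard inputs. Put $k=\lfloor n/2\rfloor$ and $h=n-k$. Fix a
totally positive matrix of order $n$, and let $C$ be its leading block of order
$k$. For matrices $X$, $Y$, $S$ of sizes $h\times k$, $k\times h$, $h\times h$,
put
$$
M(X,Y,S)=\left(\begin{array}{cc} C & CY\\ X & Z\end{array}\right),
\qquad Z=XY+S .
\eqno(10)
$$
Consider the pairs $(X,Y)$ for which the first $k$ rows of (10) form a totally
positive matrix, and so do the first $k$ columns. They form an open set, which
is nonempty by the choice of $C$. Fix a nonempty bounded open box $\cO$ in it.

Choose weights
$$
w_{a,b}=h^2+1-ab+\xi_{a,b},\qquad 0<\xi_{a,b}<1/h,\qquad 1\le a,b\le h,
$$
which are linearly independent over $\mathbb Q$. All of them are positive. For
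a matrix of signs $\sigma$ and $\ve>0$, let $S(\sigma,\ve)$ have the entries
$\sigma_{a,b}\,\ve^{w_{a,b}}$.

\begin{property}[The hard family]\label{pr:hard}
Let $(X,Y)\in\cO$. If all signs are positive, then $M(X,Y,S(\sigma,\ve))$ is
totally positive for all sufficiently small $\ve$. If some sign is negative,
this matrix has a negative minor.
\end{property}

\begin{proof}
The minor which borders $C$ by row $k+a$ and column $k+b$ equals
$S_{a,b}\det C$. This proves the second assertion.

For the first assertion we use Theorem~\ref{th:GP}. The initial minors of order
at most $k$ are positive by the choice of $\cO$. Consider the minor in the rows
$1,\dots,k+p$ and the columns $j+1,\dots,j+k+p$, where $p\ge1$. Subtracting
multiples of the first $k$ rows, we replace the lower blocks of (10) by
$(0,\ S)$. So this minor is a linear combination of the monomials
$$
S_{1,b_1}\cdots S_{p,b_p},\qquad b_1,\dots,b_p \hbox{ distinct and at most }j+p,
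$$
with coefficients that do not depend on $S$. The sum $\sum_a ab_a$ has its
unique maximum at $b_a=j+a$. The numbers $\xi_{a,b}$ contribute less than $1$
in total, so this monomial has strictly the least weight. Its coefficient is
the minor of $(C,\ CY)$ in the columns $j+1,\dots,j+k$, which is positive.
Hence the whole minor is positive for small $\ve$.

The initial minors in the first $k+p$ columns are treated in the same way with
column operations. \qed
\end{proof}

Next we show that any large linear space of matrices contains the difficulty of
a matrix product.

\begin{property}[Restricted products]\label{pr:borel}
Let $\cG$ be a subspace of $\mathbb C^{h\times h}$ of dimension $d\ge h^2/3$.
Then the bilinear map
$$
\mathbb C^{h\times k}\times\cG\to\mathbb C^{k\times h},\qquad
(x,g)\mapsto x^Tg,
\eqno(11)
$$
has border rank at least $\uR(q)$, where $q=\lceil h/6\rceil$.
\end{property}

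\begin{proof}
Let its border rank be $r$. By ($\alpha$), the $d$-dimensional subspaces for
which (11) has border rank at most $r$ form a nonempty closed subset of the
Grassmannian. This subset is invariant under multiplication of $g$ by
invertible matrices on either side. By ($\gamma$) it contains a subspace which
is stable under invertible upper triangular matrices on the left and invertible
lower triangular matrices on the right.

Stability under diagonal matrices shows that this subspace is spanned by $d$
matrix units. Stability under triangular matrices shows that their positions
are closed under moving up and to the left. If $(q,q)$ were not among them, all
of them would lie in the first $q-1$ rows or the first $q-1$ columns. This
would give $d\le2h(q-1)<h^2/3$.

So the subspace contains all matrices supported in the leading block of order
$q$. Since $q\le k$, we can restrict $x$ to such a block too. We obtain the
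multiplication of matrices of order $q$, and $\uR(q)\le r$. \qed
\end{proof}

We now prove the main theorem. The entries of (10) are affine functions of
$(X,Y,Z)$. So we may regard every tree as a tree with inputs $X,Y,Z$, with no
increase in cost. Its nodes compute rational functions of $(X,Y,Z)$, or
equivalently of $(X,Y,S)$.

\medskip\noindent
(1) {\it Leading terms.} Let $f$ be a nonzero rational function, written as a
quotient of two polynomials. Regard them as polynomials in $S$, and take in
each the term of least weight. It is unique because the weights are linearly
independent. The quotient of the two terms has the form $c(X,Y)S^{\nu}$, where
$\nu=\nu(f)\in\mathbb Z^{h\times h}$.

Call $(X_0,Y_0)$ {\em generic} for $f$ if the coefficients of both terms are
nonzero at this point. For such a point the substitution
$S_{a,b}=\sigma_{a,b}\ve^{w_{a,b}}(1+u_{a,b})$ gives
$$
f=\sigma^\nu\ve^{\langle w,\nu\rangle}
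\Big(c(X,Y)\prod_{a,b}(1+u_{a,b})^{\nu_{a,b}}+o(1)\Big).
\eqno(12)
$$
The term $o(1)$ is a function of $(X,Y,u)$ which tends to zero as $\ve\to0$,
together with all its partial derivatives, uniformly near $(X_0,Y_0,0)$.
Indeed, after division by their leading powers of $\ve$, the numerator and the
denominator are polynomials in $(X,Y,u)$ with convergent coefficients.

For a fixed tree, almost every point of $\cO$ is generic for all nonzero
functions at its nodes. At such a point the path of the input
$M(X_0,Y_0,S(\sigma,\ve))$ is the same for all small $\ve$. It is determined by
the signs of the numbers $\sigma^\nu c(X_0,Y_0)$. We call it the {\em limit
path} of $\sigma$.

\medskip\noindent
(2) {\it Choice of one path.} Draw a tree from the given distribution, and draw
$(X_0,Y_0)$ uniformly from $\cO$. With probability $1/2$ let all signs of
$\sigma$ be positive. Otherwise let exactly one sign, chosen uniformly, be
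negative. The correct answer is to accept in the first case and to reject in
the second.

By Property~\ref{pr:hard}, for each $(X_0,Y_0)$ the error probability is at
most $1/3$ for all small $\ve$. By Fubini's theorem and bounded convergence,
the limit path gives the wrong answer with probability at most $1/3$. Hence we
can fix one tree and one generic point for which this probability, taken over
$\sigma$ alone, is at most $1/3$.

This tree accepts on the limit path of the positive signs. It rejects for at
least $h^2/3$ of the single changes of sign. Let the accepting path have $\ell$
nonscalar multiplications and divisions, and let $f_1,\dots,f_s$ be the nonzero
functions tested on it. Then $\ell+s$ is at most the cost.

If all $\nu(f_i)_{a,b}$ are zero, a change of sign at $(a,b)$ does not change
the limit path. So the supports of the matrices $\nu(f_i)$ together contain at
least $h^2/3$ positions. Choose real numbers $\lambda_i$ such that
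$$
\nu=\sum_i\lambda_i\,\nu(f_i)
$$
is nonzero at all these positions. Let $P$ be the support of $\nu$. From now on
all signs are positive.

\medskip\noindent
(3) {\it The gradient.} Write the function $\sum_i\lambda_i\log|f_i|$ as
$\Psi(X,Y,S)$ in the variables $X,Y,S$, and as $\Phi(X,Y,Z)$ in the variables
$X,Y,Z$. Thus $\Phi(X,Y,Z)=\Psi(X,Y,Z-XY)$. Let
$$
G=\partial\Phi/\partial Z,\qquad H=\partial\Phi/\partial Y,\qquad
E=\partial\Psi/\partial Y
$$
be the matrices of partial derivatives. The chain rule gives
$$
G=\partial\Psi/\partial S,\qquad H=E-X^TG .
\eqno(13)
$$

The matrices $G$ and $H$ can be computed from $X,Y,Z$ with at most
$L=4(\ell+s)$ nonscalar operations. To do this, first compute
$z_i=\lambda_i/f_i$. Then evaluate at these values the program given by
($\beta$) for the function $\sum_i z_if_i$, in which the $z_i$ are treated as
independent variables. All divisors are nonzero at our point when $\ve$ is
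small.

\medskip\noindent
(4) {\it A bilinear map of small rank.} Fix a small $\ve$ and put
$$
Y=Y_0,\qquad X=X_0+x,\qquad S_{a,b}=\ve^{w_{a,b}}(1+u_{a,b}).
$$
Then $X,Y,Z$ are affine functions of $(x,u)$. Expand all results of the program
in Taylor series at $x=0$, $u=0$.

Their quadratic parts lie in the span of $L$ products of two linear forms. This
is Strassen's argument \cite{Str}. If subscripts denote homogeneous parts, a
product $\rho=\phi\psi$ and a quotient $\rho=\phi/\psi$ satisfy, respectively,
$$
\rho_2=\phi_0\psi_2+\phi_2\psi_0+\phi_1\psi_1,\qquad
\rho_2=(\phi_2-\rho_0\psi_2-\rho_1\psi_1)/\psi_0 .
$$
So each nonscalar operation adds one product. The part of such a product which
is bilinear in $x$ and $u$ has rank at most $2$.

By (13) we have $-H-X_0^TG=x^TG-E$. The left side is a linear combination of
outputs of the program. Taking its bilinear part, we see that the map
$$
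(x,u)\mapsto x^T\,\Gamma_\ve(u)-E_\ve(x,u)
\eqno(14)
$$
has rank at most $2L$. Here $\Gamma_\ve(u)$ is the part of $G$ which is linear
in $u$ at $x=0$, and $E_\ve(x,u)$ is the bilinear part of $E$.

\medskip\noindent
(5) {\it Passage to the limit.} By (12), as a function of $(X,Y,u)$,
$$
\Psi=\hbox{const}(\ve)+\sum_i\lambda_i\log|c_i(X,Y)|
+\sum_{a,b}\nu_{a,b}\log(1+u_{a,b})+o(1),
$$
where $c_i$ is the leading coefficient of $f_i$. This expansion may be
differentiated. None of its main terms depends on both $Y$ and $u$, so
$E_\ve\to0$. Since $G_{a,b}=\ve^{-w_{a,b}}\,\partial\Psi/\partial u_{a,b}$, we
also obtain
$$
\ve^{w_{a,b}}\,\Gamma_\ve(u)_{a,b}=-\nu_{a,b}u_{a,b}+o(1)\|u\| .
\eqno(15)
$$

Restrict $u$ to the matrices supported in $P$. Since $\ve^{w_{a,b}}\le1$,
formula (15) gives $\|\Gamma_\ve(u)\|\ge\eta\|u\|$ for small $\ve$, with
$\eta>0$ independent of $\ve$. Thus $\Gamma_\ve$ maps these matrices onto a
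space $\cG_\ve$ of dimension $|P|\ge h^2/3$, and its inverse is uniformly
bounded.

Take $g=\Gamma_\ve(u)$ as the second argument of (14). We obtain a bilinear map
of rank at most $2L$ which differs by $o(1)$ from $(x,g)\mapsto x^Tg$,
$g\in\cG_\ve$. Choose an orthonormal basis in each $\cG_\ve$. Along some
sequence $\ve\to0$ these bases converge to a basis of a space $\cG$ of the same
dimension. For the complexification of $\cG$, the map (11) has border rank at
most $2L$. Property~\ref{pr:borel} now gives
$$
8(\ell+s)=2L\ \ge\ \uR(\lceil h/6\rceil)\ \ge\ \uR(\lceil n/12\rceil).
$$
Together with ($\alpha$), this proves the main theorem. \qed

\medskip
Steps (1)--(5) use only the fact that the tree detects a negative entry of
$Z-XY$. So they also give the bound $\Omega(n^\omega)$ for the randomized
verification of the entrywise inequality $Z\ge XY$ for matrices of order $n$.
In contrast, the equality $Z=XY$ has Freivalds' randomized test of cost
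$O(n^2)$ \cite{Fre}.

\section{Conclusion}

The last minors of all leading submatrices can be computed in a commutative
domain within the cost bound of matrix multiplication. Over an ordered domain
they decide total positivity and total nonnegativity, and give the
factorization parameters of a totally nonnegative matrix. For real algebraic
computation trees, with or without randomization, no smaller exponent is
possible. The lower bound concerns exact arithmetic operations and says nothing
about bit complexity.

\section{Example}

The following matrix has rank $3$. We show it together with its last minors and
the parameters (4):
$$
A=\left[\begin{array}{cccc}1&2&2&0\\1&3&3&0\\1&3&4&1\\2&6&9&3\end{array}\right],
\quad
(\mu_{i,j})=\left[\begin{array}{cccc}1&2&2&2\\1&1&1&1\\1&1&1&1\\2&2&1&1\end{array}\right],
\quad
T(A)=\left[\begin{array}{cccc}1&2&2&0\\1&1&0&0\\1&0&1&1\\2&0&1&0\end{array}\right].
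$$
For instance, $I_{4,4}=J_{4,4}=\{1,3,4\}$. All last minors are positive, so $A$
is totally nonnegative. If $a_{4,4}$ is changed to $2$, only $\mu_{4,4}$
changes. It becomes the determinant of the new matrix, which equals $-1$.

\begin{thebibliography}{99}

\bibitem{AG}
Adm M., Garloff J.: Improved tests and characterizations of totally nonnegative
matrices. Electron. J. Linear Algebra 27, 588--610 (2014).

\bibitem{ADV}
Alman J., Duan R., Vassilevska Williams V., Xu Y., Xu Z., Zhou R.: More
asymmetry yields faster matrix multiplication. In: Proc. SODA 2025.

\bibitem{BS}
Baur W., Strassen V.: The complexity of partial derivatives. Theoret. Comput.
Sci. 22, 317--330 (1983).

\bibitem{Bor}
Borel A.: Linear Algebraic Groups, 2nd edn. Springer, New York (1991).

\bibitem{BCS}
B\"urgisser P., Clausen M., Shokrollahi M.A.: Algebraic Complexity Theory.
Springer, Berlin (1997).

\bibitem{BKL}
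B\"urgisser P., Karpinski M., Lickteig T.: Some computational problems of linear
algebra as hard as matrix multiplication. Comput. Complexity 1, 131--155 (1991).

\bibitem{CJ}
Carter D., Johnson C.: The complexity of checking partial total positivity.
arXiv:2103.08742 (2021).

\bibitem{Cr}
Cryer C.W.: Some properties of totally positive matrices. Linear Algebra Appl.
15, 1--25 (1976).

\bibitem{ET}
Evtushevskaya-Konovalova I., Tiskin A.: Communication-efficient parallel Bruhat
decomposition. arXiv:2608.07724 (2026).

\bibitem{FZ99}
Fomin S., Zelevinsky A.: Double Bruhat cells and total positivity. J. Amer.
Math. Soc. 12, 335--380 (1999).

\bibitem{FZ00}
Fomin S., Zelevinsky A.: Total positivity: tests and parametrizations. Math.
Intelligencer 22(1), 23--33 (2000).

\bibitem{Fre}
Freivalds R.: Fast probabilistic algorithms. In: MFCS 1979, LNCS 74, 57--69.
Springer (1979).

\bibitem{GP}
Gasca M., Pe\~na J.M.: Total positivity and Neville elimination. Linear Algebra
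Appl. 165, 25--44 (1992).

\bibitem{GLL}
Goodearl K.R., Launois S., Lenagan T.H.: Totally nonnegative cells and matrix
Poisson varieties. Adv. Math. 226, 779--826 (2011).

\bibitem{Gri}
Grigoriev D.: Randomized complexity lower bound for arrangements and polyhedra.
Discrete Comput. Geom. 21, 329--344 (1999).

\bibitem{GKMS}
Grigoriev D., Karpinski M., Meyer auf der Heide F., Smolensky R.: A lower bound
for randomized algebraic decision trees. Comput. Complexity 6, 357--375 (1997).

\bibitem{LM}
Landsberg J.M., Micha{\l}ek M.: On the geometry of border rank decompositions
for matrix multiplication and other tensors with symmetry. SIAM J. Appl.
Algebra Geom. 1, 2--19 (2017).

\bibitem{LL}
Launois S., Lenagan T.H.: Efficient recognition of totally nonnegative matrix
cells. Found. Comput. Math. 14, 371--387 (2014).

\bibitem{Lic}
Lickteig T.: On semialgebraic decision complexity. Technical Report TR-90-052,
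ICSI, Berkeley (1990).

\bibitem{Mal}
Malaschonok G.I.: Generalized Bruhat decomposition in commutative domains. In:
CASC 2013, LNCS 8136, 231--242. Springer (2013). arXiv:1702.07248.

\bibitem{MR}
Marsh R.J., Rietsch K.: Parametrizations of flag varieties. Represent. Theory 8,
212--242 (2004).

\bibitem{OAI}
OpenAI: An upper bound of 9/4 for the matrix multiplication exponent. Preprint,
github.com/openai/math (2026).

\bibitem{Sch}
Sch\"onhage A.: Unit\"are Transformationen gro{\ss}er Matrizen. Numer. Math. 20,
409--417 (1973).

\bibitem{Sto}
Storjohann A.: Algorithms for Matrix Canonical Forms. PhD thesis, ETH Z\"urich
(2000).

\bibitem{Str}
Strassen V.: Vermeidung von Divisionen. J. Reine Angew. Math. 264, 184--202
(1973).

\bibitem{Tis}
Tiskin A.: Communication-efficient parallel generic pairwise elimination. Future
Generation Computer Systems 23, 179--188 (2007).

\bibitem{Wh}
Whitney A.M.: A reduction theorem for totally positive matrices. J. Analyse
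Math. 2, 88--92 (1952).

\end{thebibliography}
\end{document}
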